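\documentclass[3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\EI}{\mathrm{EI}}
\newcommand{\Ev}[1]{\mathcal E_{\mathrm{#1}}}
\newcommand{\dng}{\delta_{\mathrm{Ng}}}
\newcommand{\dco}{\delta_{\mathrm{conc}}}
\newcommand{\RNg}{\mathcal R^{\mathrm{Ng}}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof and a Necessary Correction of the Regret Bound\\ for Adaptive Kernel Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
HACK-MoG is a Bayesian optimization method that maximizes a weighted mixture of Expected Improvement (EI) functions, one for each candidate kernel. Its main guarantee, due to Aravindan, Sriram, Dasarathy and Bodas, is deduced from a single-kernel EI analysis that contains a known error. We show that the guarantee cannot be proved at its stated strength, because it is false on a two-point domain. We then give a short, self-contained proof that it becomes true once a horizon-independent constant is added. This constant is zero beyond an explicit horizon, where we recover the original bound with the original constants and confidence level. The proof uses one Gaussian inequality and the fact that the best noisy observation eventually exceeds the true maximum. It needs no weight concentration, no comparison of acquisition functions and no earlier regret theorem.
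\end{abstract}

\end{frontmatter}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of a noisy function by fitting a Gaussian process (GP) and querying where an acquisition function is largest. The right kernel is rarely known in advance. Aravindan et al.~\cite{hack} therefore keep one GP per candidate kernel, weight these experts online, and maximize the weighted average of their EI functions. They call the method HACK-MoG.

Their main result \cite[Theorem~5.3]{hack} bounds the regret after a burn-in period by a single-kernel term plus a penalty for the weight left on other kernels. The proof passes from concentrated weights to close acquisition functions, and from there to approximate maximizers. It then refers the reader to the EI regret argument of Nguyen et al.~\cite[Theorem~4]{nguyen}.

That argument bounds the sum of posterior variances at the optimizer by the information gain. The underlying inequality of Srinivas et al.~\cite{srinivas} applies only to the queried points. Tran-The et al.~\cite{tranthe} noted the error, which is in \cite[Lemma~7]{nguyen}, and analyzed an EI variant with a different incumbent and an inflated variance. Wang et al.~\cite{wang} treated the best-observed incumbent for objectives drawn from the prior, proving that either the cumulative regret is sublinear or the noisy simple regret converges quickly. Without noise, Liu~\cite{liu} gave examples in which EI reaches the optimizer arbitrarily late or has linear cumulative regret. These results do not decide whether the bound of \cite{hack} is true.

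We show that it is false as stated, and that a corrected form has a much shorter proof. From Nguyen et al.\ we keep two ideas: splitting the regret at the incumbent, and turning the stopping threshold into a Gaussian tail bound. We also distinguish cases by the position of the noisy incumbent, an idea close to that of Wang et al. Here this distinction removes the need to study the posterior at the optimizer at all.

\subsection*{Contributions:}
\begin{itemize}
\item We prove the bound of \cite{hack} for every horizon up to an additive constant, and exactly as stated for all sufficiently long horizons or burn-in periods (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The penalty for kernel mixing is not needed.
\item We prove the exact bound at every horizon under the variance condition that the original argument uses implicitly (Proposition~\ref{prop:variance}).
\item We show by a counterexample that some correction is unavoidable (Proposition~\ref{prop:counter}).
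\end{itemize}

\section{Background}

\subsection{Gaussian Processes}

Let $f:\mathcal X\to\mathbb R$ have a maximizer $x^*$. The learner starts from a finite, nonempty set $\mathcal D_0$ of noisy observations. In round $t$ it queries $x_t$, observes $y_t=f(x_t)+\xi_t$, and adds this pair to form $\mathcal D_t$. All noise variables are independent $\mathcal N(0,\sigma_n^2)$, with $\sigma_n>0$.

Expert $m\in\{1,\dots,M\}$ is a zero-mean GP with a fixed kernel $k_m$. Fix an expert $m^*$ and put $k=k_{m^*}$. Write $\mu_{t-1}(x)$ and $\sigma^2_{t-1}(x)$ for its posterior mean and variance of $f(x)$ given $\mathcal D_{t-1}$. Its maximum information gain is
\[
\gamma_T=\sup_{u_1,\dots,u_T\in\mathcal X}\tfrac12\log\det\big(I+\sigma_n^{-2}[k(u_i,u_j)]_{i,j\le T}\big).
\]
Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $z_+=\max(z,0)$.

\subsection{Bayesian Optimization with HACK-MoG}

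Let $y^+_{t-1}$ be the largest output in $\mathcal D_{t-1}$. Let $\EI_{t,m}(x)$ be the expectation of $(f(x)-y^+_{t-1})_+$ under the posterior of expert $m$, and abbreviate $\EI_t=\EI_{t,m^*}$. HACK-MoG chooses
\[
x_t\in\arg\max_{x\in\mathcal X}\sum_{m=1}^M w^{(t)}_m\,\EI_{t,m}(x),
\]
where $w^{(t)}$ is a probability vector produced by AdaHedge. The form of that update plays no role below.

Fix integers $0\le T_0<T$, and put $I_T=\{T_0+1,\dots,T\}$ and $n_T=T-T_0$. The instantaneous regret is $r_t=f(x^*)-f(x_t)$. The simple regret is
\begin{equation}\label{eq:simple}
s_T:=\min_{1\le t\le T}r_t\le\frac1{n_T}\sum_{t\in I_T}r_t,
\end{equation}
so it suffices to bound the cumulative regret over $I_T$.

\subsection{The Regret Transfer Statement}

\begin{assumption}\label{ass}
The function $f$ lies in the RKHS of $k$, and $k(x,x)=1$ for all $x$. For some $\dng\in(0,1)$ and $\beta_t=2\|f\|_k^2+300\gamma_t\log^3(t/\dng)$, the event
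\[
\Ev{conf}=\big\{|\mu_{t-1}(x)-f(x)|\le\sqrt{\beta_t}\,\sigma_{t-1}(x)\text{ for all }t\le T,\ x\in\mathcal X\big\}
\]
has probability at least $1-\dng$.
\end{assumption}

These are parts (i)--(iii) of Assumption~1 in \cite{hack}. The remaining hypotheses there concern the events
\begin{align*}
\Ev{stop}&=\{\EI_t(x_t)\ge\kappa\text{ for all }t\in I_T\},\\
\Ev{bd}&=\{\EI_{t,m}(x)\le B_{\EI}\text{ for all }t\in I_T\text{ and all }m,x\},\\
\Ev{conc}&=\{w^{(t)}_{m^*}\ge1-\epsilon_t\text{ for all }t\in I_T\},
\end{align*}
where $\epsilon_t\in[0,1]$. We take the stopping threshold to satisfy $0<\kappa\le\phi(0)$, so that $C_\kappa=\log(1/(2\pi\kappa^2))\ge0$. For a larger threshold, our results hold with $C_\kappa$ replaced by $0$. Define
\[
S=\sqrt{\frac{2n_T\gamma_T}{\log(1+\sigma_n^{-2})}},
\qquad
\RNg=S\Big[\sqrt{3(\beta_T+1+C_\kappa)}+\sqrt{\beta_T}\Big].
\]

\begin{claim}[{Aravindan et al.~\cite[Theorem~5.3]{hack}}]\label{claim}
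Suppose that Assumption~\ref{ass} holds and $\mathbb P(\Ev{conc})\ge1-\dco$. Outside an event of probability at most $\dng+\dco$, every run of HACK-MoG in $\Ev{stop}\cap\Ev{bd}$ satisfies
\begin{equation}\label{eq:claim}
\sum_{t\in I_T}r_t\le U\quad\text{and}\quad s_T\le\frac U{n_T},
\qquad\text{where }U=\RNg+2B_{\EI}\sum_{t\in I_T}\epsilon_t.
\end{equation}
\end{claim}

We read the stopping condition as a condition on the run. Requiring it almost surely would make the statement vacuous, since Gaussian noise always gives $\mathbb P(\Ev{stop})<1$ (see \ref{app:stop}).

\section{Methodology}

The proof follows the incumbent and ignores the weights. It has three steps.
\begin{enumerate}
\item A query that passes the stopping test has a true value at most a multiple of $\sigma_{t-1}(x_t)$ below the incumbent.
\item These standard deviations sum to at most $S$.
\item One large noise value lifts the incumbent above $f(x^*)$ permanently. From then on, the first step already bounds the regret.
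\end{enumerate}
The rounds before that noise value are charged to slack in $\RNg$. The additive correction is whatever the slack does not cover.

\section{Theoretical Analysis}

The results of this section hold under Assumption~\ref{ass} for any rule of choosing the queries.

\begin{lemma}\label{lem:gauss}
Let $G\sim\mathcal N(\mu,s^2)$ with $0<s\le1$, and let $y\in\mathbb R$. If $\mathbb E(G-y)_+\ge\kappa$, then
\[
y+\mathbb E(G-y)_+\le\mu+s\sqrt{1+C_\kappa}.
\]
\end{lemma}
\begin{proof}
Put $z=(y-\mu)/s$. If $z>0$, then $\kappa\le\mathbb E(Z-z)_+\le\mathbb E[Z\mathbf 1\{Z>z\}]=\phi(z)$, so $z^2\le C_\kappa$. Thus $\max(Z,z)\le\sqrt{Z^2+C_\kappa}$ for either sign of $z$. The left side of the lemma equals $\mu+s\,\mathbb E\max(Z,z)$, and Jensen's inequality finishes the proof.
\end{proof}

The next lemma is due to Srinivas et al.~\cite{srinivas}. We include its proof for completeness.

\begin{lemma}\label{lem:info}
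For every query sequence, $\sum_{t\in I_T}\sigma_{t-1}(x_t)\le S$.
\end{lemma}
\begin{proof}
Discarding $\mathcal D_0$ only increases posterior variances, so we may ignore it. Put $v_t=\sigma^2_{t-1}(x_t)\in[0,1]$. The logarithm is concave, and the determinant of a Gaussian covariance matrix is the product of the successive conditional variances. Hence
\[
\log(1+\sigma_n^{-2})\sum_{t\le T}v_t\le\sum_{t\le T}\log(1+\sigma_n^{-2}v_t)
=\log\det\big(I+\sigma_n^{-2}[k(x_i,x_j)]_{i,j\le T}\big)\le2\gamma_T.
\]
Now apply Cauchy--Schwarz over $I_T$.
\end{proof}

Let $D=f(x^*)-\inf_x f(x)$ be the range of $f$, and define
\[
g_t=f(x^*)-y^+_{t-1}-\EI_t(x_t).
\]

\begin{proposition}\label{prop:basic}
On $\Ev{conf}\cap\Ev{stop}$,
\[
\sum_{t\in I_T}r_t\le\RNg-\sqrt{2\beta_T}\,S+\sum_{t\in I_T}\min(g_t,D).
\]
\end{proposition}
\begin{proof}
Write $b=\sqrt{\beta_T}$ and $q=\sqrt{1+C_\kappa}$. For $t\in I_T$, Lemma~\ref{lem:gauss} and $\beta_t\le\beta_T$ give
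\[
y^+_{t-1}+\EI_t(x_t)\le\mu_{t-1}(x_t)+q\,\sigma_{t-1}(x_t)\le f(x_t)+(b+q)\,\sigma_{t-1}(x_t).
\]
Since also $r_t\le D$, we get $r_t\le(b+q)\sigma_{t-1}(x_t)+\min(g_t,D)$. Sum this using Lemma~\ref{lem:info}. Finally, Cauchy--Schwarz gives $q+\sqrt2\,b\le\sqrt{3(q^2+b^2)}$, so $(b+q)S\le\RNg-\sqrt2\,bS$.
\end{proof}

\section{Bayesian Optimization}

We now bound the last sum in Proposition~\ref{prop:basic}, and then show that a correction to Claim~\ref{claim} is necessary.

\subsection{Regret Bound}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. For $\delta\in(0,1)$, put
\[
K=\left\lceil\frac{\log(1/\delta)}{\Phi(-D/\sigma_n)}\right\rceil,
\qquad
\Lambda=\Big(D(K-T_0)-\sqrt{2\beta_T}\,S\Big)_+.
\]
Outside an event of probability at most $\dng+\delta$, every run in $\Ev{stop}$ satisfies
\[
\sum_{t\in I_T}r_t\le\RNg+\Lambda
\quad\text{and}\quad
s_T\le\frac{\RNg+\Lambda}{n_T}.
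\]
Moreover, $\Lambda\le DK$ always, and $\Lambda=0$ if $T\ge K^2$ or $T_0\ge K$.
\end{theorem}
\begin{proof}
The probability that $\xi_1,\dots,\xi_K$ are all below $D$ is $(1-\Phi(-D/\sigma_n))^K\le\delta$. Otherwise, in every round $t>K$ some earlier output is at least $f(x^*)$, so $g_t\le0$. In that case
\[
\sum_{t\in I_T}\min(g_t,D)\le D(K-T_0)_+.
\]
Proposition~\ref{prop:basic}, a union bound and \eqref{eq:simple} give both regret bounds.

The bound $\Lambda\le DK$ is immediate. Since $|f(x)|\le\|f\|_k$, we have $D\le2\|f\|_k\le\sqrt{2\beta_T}$. Since $\gamma_T\ge\gamma_1=\frac12\log(1+\sigma_n^{-2})$, we have $S\ge\sqrt{n_T}$. Hence $\Lambda=0$ whenever $T_0+\sqrt{n_T}\ge K$. This covers both stated cases, because $T_0+\sqrt{n_T}\ge\max(T_0,\sqrt T)$.
\end{proof}

Taking $\delta=\dco$ and using $\RNg\le U$ gives the following.

\begin{corollary}\label{cor:main}
Let $\dco\in(0,1)$ and define $K$ with $\delta=\dco$. Claim~\ref{claim} holds exactly as stated whenever $T\ge K^2$ or $T_0\ge K$. For all $T_0<T$, it holds with $U$ replaced by $\RNg+DK$.
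\end{corollary}

The constant $DK$ does not depend on $T$ or $T_0$. We therefore obtain $s_T\le\RNg/n_T+O(1/n_T)$, which is the conclusion drawn in \cite{hack} after Corollary~5.4. The loss gap and the lower bound on $T_0$ assumed there are not needed.

\begin{remark}
The threshold $K$ is exponential in $(D/\sigma_n)^2$, and we do not claim that it is optimal. Also, the proof never uses how $x_t$ is chosen, so at long horizons the inequality comes from the stopping test. Like Claim~\ref{claim}, it says nothing about how likely a run is to pass that test for a given $\kappa$. It should not be read as a no-regret guarantee.
\end{remark}

The erroneous lemma of \cite{nguyen} would give $\sum_{t\in I_T}\sigma_{t-1}(x^*)\le S$. If a weaker form of this is assumed outright, Proposition~\ref{prop:basic} yields \eqref{eq:claim} at every horizon. The argument condenses the comparisons at $x^*$ made in \cite{hack,nguyen}.

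\begin{proposition}\label{prop:variance}
For all $T_0<T$, every run of HACK-MoG in $\Ev{conf}\cap\Ev{stop}\cap\Ev{bd}\cap\Ev{conc}$ with $\sum_{t\in I_T}\sigma_{t-1}(x^*)\le\sqrt2\,S$ satisfies \eqref{eq:claim}.
\end{proposition}
\begin{proof}
Put $d_m=\EI_{t,m}(x^*)-\EI_{t,m}(x_t)\in[-B_{\EI},B_{\EI}]$. The choice of $x_t$ gives $\sum_m w^{(t)}_md_m\le0$, so
\[
d_{m^*}\le\sum_m w^{(t)}_m(d_{m^*}-d_m)\le2\epsilon_tB_{\EI}.
\]
Since $y^+_{t-1}+\EI_t(x^*)\ge\mu_{t-1}(x^*)$, it follows that $g_t\le\sqrt{\beta_T}\,\sigma_{t-1}(x^*)+2\epsilon_tB_{\EI}$. Insert this in Proposition~\ref{prop:basic} and use \eqref{eq:simple}.
\end{proof}

\subsection{A Counterexample}

Claim~\ref{claim} fails when $f$ is large compared with the prior scale. The learner then finds a good point and regards every other point as hopeless.

Let $\mathcal X=\{u,v\}$ and $\sigma_n=1$, and let $\mathcal D_0$ consist of one observation $y_0=f(u)+\xi_0$. Take any $M\ge1$ kernels with unit diagonal and $\rho_m:=k_m(u,v)\in[0,\frac14]$. Squared exponential and Mat\'ern kernels qualify when $u$ and $v$ are far enough apart. For $a>0$, set
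\[
f(u)=a,\qquad f(v)=2a,\qquad\kappa=\phi(a),\qquad B_{\EI}=1.
\]

\begin{proposition}\label{prop:counter}
Fix $0<\eta\le\dng<1$ and $T_0<T$ with $n_T>162\log_2(1+T)$, for instance $T_0=0$ and $T=2000$. For all large $a$, the following holds with probability at least $1-\eta$. The events $\Ev{conf}$, $\Ev{stop}$ and $\Ev{bd}$ occur, and both inequalities in \eqref{eq:claim} fail for every choice of $\epsilon_t\in[0,1]$.
\end{proposition}
\begin{proof}
Choose $L$ so that $\max_{0\le i\le T}|\xi_i|\le L$ with probability at least $1-\eta$, and work on this event. We let $a\to\infty$. Implied constants depend only on $T$, $L$ and $\dng$.

\emph{Every query is $u$.} Suppose that only $u$ has been observed before round $t\le T$. Then $y^+_{t-1}=a+O(1)$. At $u$, every expert has posterior variance $1/(t+1)$ and mean
\[
\nu_t=\frac{y_0+\dots+y_{t-1}}{t+1}=a-\frac a{t+1}+O(1),
\]
which lies in $[0,a]$ for large $a$. At $v$, expert $m$ has mean $\rho_m\nu_t\in[0,a/4]$ and variance $1-\rho_m^2t/(t+1)\in[\frac{15}{16},1]$. Measured in posterior standard deviations, the incumbent thus exceeds the mean by $a/\sqrt{t+1}+O(1)$ at $u$, and by at least $3a/4-O(1)$ at $v$. For $z\ge0$,
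\begin{equation}\label{eq:tail}
\phi(z+2)\le\mathbb P(z+1\le Z\le z+2)\le\mathbb E(Z-z)_+\le\phi(z).
\end{equation}
Since $t+1\ge2$, every expert satisfies
\[
e^{-a^2/4-O(a)}\le\EI_{t,m}(u)\le1,
\qquad
\EI_{t,m}(v)\le e^{-9a^2/32+O(a)}.
\]
For large $a$, $\EI_{t,m}(u)$ therefore exceeds both $\EI_{t,m}(v)$ and $\kappa$. So $x_t=u$, whatever the weights are. By induction this holds in every round, and $\Ev{stop}$ and $\Ev{bd}$ occur. In particular, $\sum_{t\in I_T}r_t=n_Ta$ and $s_T=a$.

\emph{The confidence event occurs.} With $\rho=\rho_{m^*}$,
\[
\|f\|_k^2=\frac{5-4\rho}{1-\rho^2}\,a^2\in[4a^2,5a^2],
\]
so $\beta_t\ge8a^2$. The error of the mean at $u$ is $a/(t+1)+O(1)\le\sqrt{8a^2/(t+1)}$. The error at $v$ is at most $2a\le\sqrt{8a^2\cdot15/16}$.

\emph{The bound is too small.} A $T\times T$ Gram matrix of $k$ has rank at most $2$ and eigenvalues at most $T$. Hence $\gamma_T\le\log(1+T)$, and
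\[
S\le\sqrt{2n_T\log_2(1+T)}<n_T/9.
\]
Also $\beta_T\le10a^2+O(1)$ and $C_\kappa=a^2$. Since $\sqrt{33}+\sqrt{10}<8.91$,
\[
U\le\RNg+2n_T\le\frac{n_T}9\big(\sqrt{33}+\sqrt{10}\big)a+O(1)\le0.99\,n_Ta+O(1)<n_Ta.\qedhere
\]
\end{proof}

Assumption~\ref{ass} holds in this example because $\eta\le\dng$. The event $\Ev{conc}$ is certain for $\epsilon_t=1$, and also for $\epsilon_t=0$ when $M=1$. Whenever $\dng+\dco<1$, choosing $\eta<1-\dng-\dco$ therefore refutes Claim~\ref{claim}. The case $M=1$, $T_0=0$ also refutes the single-kernel bound as restated in \cite[Theorem~5.2]{hack}.

Since $T$ can be arbitrarily large, the threshold in Corollary~\ref{cor:main} must depend on $f$. A variant in \ref{app:gap} shows that the bound can fail even on runs with a loss gap in every round.

\section{Conclusion}

The regret transfer theorem for HACK-MoG is false without a further condition. It holds for all horizons with an additive constant, and it holds unchanged beyond an explicit horizon. Both facts follow from the stopping test and the growth of the noisy incumbent, without reference to the kernel weights. We leave open the smallest possible size of the correction.

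\begin{thebibliography}{9}

\bibitem{hack}
K.~Aravindan, M.~T.~Sriram, G.~Dasarathy, T.~Bodas,
Online adaptive kernel mixing for Gaussian process decision making,
arXiv:2609.19891 (2026).

\bibitem{nguyen}
V.~Nguyen, S.~Gupta, S.~Rana, C.~Li, S.~Venkatesh,
Regret for expected improvement over the best-observed value and stopping condition,
in: Asian Conference on Machine Learning, PMLR 77, 2017, pp.~279--294.

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~M.~Kakade, M.~W.~Seeger,
Information-theoretic regret bounds for Gaussian process optimization in the bandit setting,
IEEE Transactions on Information Theory 58 (2012) 3250--3265.

\bibitem{tranthe}
H.~Tran-The, S.~Gupta, S.~Rana, S.~Venkatesh,
Regret bounds for expected improvement algorithms in Gaussian process bandit optimization,
in: AISTATS, PMLR 151, 2022, pp.~8715--8737.

\bibitem{wang}
J.~Wang, H.~Wang, S.~H.~Ng, C.~G.~Petra,
Bayesian optimization with expected improvement: no regret and the choice of incumbent,
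arXiv:2508.15674 (2025).

\bibitem{liu}
Y.~Liu,
Bounded cumulative regret of GP-UCB at critical Mat\'ern smoothness,
arXiv:2612.50813.

\end{thebibliography}

\appendix

\section{Proofs}

Neither argument below is used in the proof of Theorem~\ref{thm:main}.

\subsection{The stopping condition cannot hold almost surely}\label{app:stop}

Let $Y$ be the first output in $\mathcal D_0$. For any $A>0$, the following event has positive probability: $Y\ge A$, and each later output up to round $T$ lies within $1$ of the current posterior mean of expert $m^*$ at its input.

On this event, the posterior mean after the first output is at most $Y/(1+\sigma_n^2)$ everywhere. Each later output changes it by at most $\sigma_n^{-2}$, because posterior covariances are at most $1$ in absolute value. Hence
\[
y^+_{T-1}-\sup_x\mu_{T-1}(x)\ge\frac{\sigma_n^2}{1+\sigma_n^2}\,A-\frac{|\mathcal D_0|+T}{\sigma_n^2}.
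\]
For large $A$ the right side exceeds $\sqrt{1+C_\kappa}$, and Lemma~\ref{lem:gauss} then forces $\EI_T(x_T)<\kappa$. Thus $\mathbb P(\Ev{stop})<1$.

\subsection{A counterexample with a loss gap}\label{app:gap}

In Proposition~\ref{prop:counter}, keep expert $m^*$ and let the only other expert have kernel $\lambda k$, with $\lambda=4/5$. Work on the same noise event. In round $t$, this expert has mean $a-a/(1+\lambda t)+O(1)$ and variance $\lambda/(1+\lambda t)$ at $u$. At $v$, it has mean at most $a/4$ and variance at most $\lambda$.

Its squared standardized distance to the incumbent is therefore at most $5a^2/(9\lambda)+O(a)$ at $u$, and at least $9a^2/(16\lambda)-O(a)$ at $v$. Since $5/9<9/16$, inequality \eqref{eq:tail} shows that it also prefers $u$ and that its EI is at most $1$. The proof of Proposition~\ref{prop:counter} now applies unchanged.

The BO loss in \cite{hack} is $\alpha\ell_{\mathrm{brier}}+(1-\alpha)\ell_{\mathrm{nll}}$. Here $\ell_{\mathrm{brier}}$ is the squared error of the predicted probability of improvement. The term $\ell_{\mathrm{nll}}$ is the excess negative log-likelihood over the best expert, divided by a fixed constant and clipped at $1$. For $\theta\in\{\lambda,1\}$, the negative log-likelihood of $y_t$ under the kernel $\theta k$ is
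\[
\frac{a^2}{2(1+\theta t)(1+\theta+\theta t)}+O(a).
\]
The leading term is strictly decreasing in $\theta$. For large $a$, $\ell_{\mathrm{nll}}$ is thus $0$ for $m^*$ and $1$ for the other expert. Both predicted probabilities of improvement tend to $0$, so the Brier losses differ by $o(1)$. For fixed $\alpha<1$, expert $m^*$ therefore has a loss advantage of $1-\alpha-o(1)$ in every round, while \eqref{eq:claim} fails.

\end{document}
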